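# Gravity Is a Frame Rate: Zero-Shot Physics Generalization for Nonlinear World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent world models trained on a narrow band of gravities have been observed to generalize far outside it. The existing explanation assumes linear features and a finite basis of physical laws, and it does not cover neural predictors or collisions. We prove that the generalization is forced by the training loss. Consider any passive rigid-body world, any measurable encoder, and any history-dependent predictor that is Lipschitz or has only mild singularities. If the one-step loss is small on an interval of gravities, however narrow, then a forecaster determined by the trained predictor is accurate at most gravities in any prescribed positive range. It needs no new training data. The bound is uniform over worlds and encoders, and it allows contact and chaos. For predictors with stable rollouts we obtain a polynomial bound at every positive gravity and identify the sharp threshold: a small $K$-step loss $\epsilon$ on a band of relative width $\sigma$ guarantees transfer exactly when $\epsilon\ll K^2\sigma$. Finitely many training gravities guarantee nothing, and without stability even a perfect model can fail at a resonant gravity. The main tool is a new sampling inequality for the entropy of stationary processes.

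## 1 Introduction

A Joint-Embedding Predictive Architecture (JEPA) world model learns an encoder together with a predictor of future latents [Maes et al., 2026]. Liu et al. [2026] condition the predictor on gravity and train both parts through a multi-step rollout. Their model, SG-JEPA, sees only a narrow band of gravities but outperforms its baselines far outside that band. By refitting predictors on frozen encoders, they trace the advantage to the representation.

Their theory assumes that the world, the encoder and the predictor are linear in a feature space, and that the true and learned operators depend on gravity through the same finite basis. They name nonlinearity, history dependence and contact as its limitations. Once these are present, it is unclear that any guarantee should exist. The encoder is free to choose its own targets, so it might choose features that are predictable only at the training gravities.

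> *Does a small loss on a narrow band of gravities force a world model to contain the physics of the other gravities? How small must the loss be, and what does a longer rollout buy?*

We answer both questions for passive rigid-body dynamics. The starting point is classical: multiplying gravity by $\lambda^2$ plays the same motion $\lambda$ times faster, collisions included. A band of gravities is therefore a band of frame rates for a single latent process. This does not settle the matter, because strong gravity skips frames, and a predictable sequence can become unpredictable when frames are skipped. We show that prediction on a whole interval of frame rates rules this out at almost every rate.

**Related work.** Identifiability theory for JEPAs treats Gaussian latent worlds, with or without actions [Klindt et al., 2026; Zhang et al., 2026]. Yuan and Liu [2026] characterize which experiments determine a physical law. Transfer can also be built into the architecture, through equivariance [Wang, 2026] or a generator that is linear in the parameter [Wang et al., 2026]. We impose no structure on the encoder or on the predictor's dependence on gravity, and the physical state need not be recoverable.

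The closest mathematical results concern sampling. Linear systems remain observable at all but countably many sampling periods [Kalman et al., 1963], and suitable smooth systems remain observable under fast sampling [Ammar and Vivalda, 2004]. Liu and Xiu [2026] study delay representations at almost all delays for linear systems, and use continuous histories for nonlinear ones. Delay-embedding theorems apply to generic observables [Takens, 1981; Barański et al., 2022], which a trained encoder need not be. Our results hold for every observable, at slow sampling rates, and under model error.

We use exponential weights [Vovk, 1990; Cesa-Bianchi and Lugosi, 2006] and the minimax theorem of Fan [1953]. Three further ideas have precedents: entropy iterations across scales [Tao, 2016], bounding entropy by dimension times expansion rate [Ledrappier and Young, 1985], and the row-and-column argument of polynomial testing [Rubinfeld and Sudan, 1996].

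## 2 Problem Setting

### 2.1 World and encoder

**Gravity as time.** Consider rigid bodies under uniform gravity, with unilateral contacts, Coulomb friction and constant restitution coefficients. If $q(t)$ is a motion under gravity $g_0$, then $q(\lambda t)$ is a motion under $\lambda^2g_0$. Indeed, velocities and impulses scale by $\lambda$, accelerations and forces scale by $\lambda^2$, and the contact laws are invariant under these scalings. This is mechanical similarity [Landau and Lifshitz, 1976, §10]. We compare gravities with initial velocities scaled accordingly, which is automatic for bodies released from rest.

A frame depends only on the configuration. Let $Z(t)$ be the encoded frame at time $t$ under $g_0$, with time measured in frames. The latent video under gravity $g>0$ is then
$$Z(k\lambda),\quad k\in\mathbb Z,\qquad\text{where }\lambda=\sqrt{g/g_0}.$$
We call $\lambda$ the *step* of $g$.

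**Latent processes.** Let $B$ be the closed unit ball of $\mathbb R^d$. A *latent process* is any jointly measurable, stationary process $(Z(t))_{t\in\mathbb R}$ with values in $B$. This is our only assumption on the world and the encoder. In particular, paths need not be continuous.

Stationarity expresses that clips are cut at random times. Episodes of duration $T_{\rm ep}$ can be made stationary by looping them with a uniform offset. This changes the loss below by $O((H+K)/T_{\rm ep})$.

### 2.2 Predictor and training objective

The training step $\lambda$ is uniform on $I=[1,1+\sigma]$, with $0<\sigma\le1$, and is independent of $Z$. Other distributions with density at least $c/\sigma$ on $I$, such as a Gaussian band, cost a factor $1/c$ in the loss.

A predictor with context length $H$ is a jointly Borel family of maps $F_\lambda:B^H\to B$, $\lambda\in I$. We give $B^H$ the norm $\max_j\|x_j\|$. Let $F_\lambda^k(x)$ be the $k$-th frame of the autoregressive rollout from the context $x$. With $X_\lambda=(Z(-(H-1)\lambda),\dots,Z(0))$, the rollout loss is
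$$\mathcal L_K=\frac1K\sum_{k=1}^K\mathbb E\,\big\|F^k_\lambda(X_\lambda)-Z(k\lambda)\big\|^2 .$$
This is the SG-JEPA loss without discount. A discount $\gamma\le1$ with $\gamma^K\ge1/2$ changes it by at most a factor of two.

**Regularity.** Define the pointwise Lipschitz constant and the mean expansion by
$$\ell_\lambda(x)=\sup_{y\ne x}\frac{\|F_\lambda(y)-F_\lambda(x)\|}{\|y-x\|},\qquad \mathcal E=\mathbb E\log\big(1+\ell_\lambda(X_\lambda)\big).$$
The function $\ell$ is universally measurable, so the expectation is defined. An $L$-Lipschitz network has $\mathcal E\le\log(1+L)$.

Jumps and grazing singularities are also allowed. The expansion is finite if $\ell_\lambda$ grows at most like an inverse power of the distance to a singular set, and the logarithm of that distance is integrable. Similar conditions are standard for billiards [Katok and Strelcyn, 1986].

For $\Lambda\ge1$, the predictor is *$\Lambda$-stable* if every $F^k_\lambda$ is $\Lambda$-Lipschitz.

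### 2.3 Zero-shot evaluation

The loss places no constraint on the network's output at an unseen gravity, so simply supplying that gravity carries no guarantee. Liu et al. [2026] make a similar point. We ask instead what can be computed from the predictor at the training gravities.

Fix a forecast horizon $h\ge1$. At a test step $\tau=\sqrt{g_\star/g_0}$, a *forecaster* $G$ has error
$$\operatorname{Err}(\tau)=\mathbb E\,\big\|Z(0)-G_\tau\big(Z(-h\tau),Z(-(h+1)\tau),\dots\big)\big\|^2 .$$
Fix $R\ge4$, and write $\overline{\operatorname{Err}}$ for the average over $\tau$ uniform on $[1/R,R]$.

A forecaster is *zero-shot* if it depends only on $(F_\lambda)_{\lambda\in I}$ and the numerical parameters of the theorem. It has no access to the world, the encoder or the law of $Z$. Our upper bounds use zero-shot forecasters. Our lower bounds hold for all forecasters, including those trained at the test gravity with infinite context.

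## 3 Main results

**Any band suffices.** The first result needs only the one-step loss.

**Theorem 1 (Universal transfer).** *Fix $d,H,\sigma,R,h$ and $\Gamma<\infty$. There is a constant $C$, depending only on these, with the following property. For every predictor $F$ and every $0<\epsilon\le1/3$, there is a zero-shot forecaster that reads at most $C\log(1/\epsilon)$ frames and satisfies*
$$\overline{\operatorname{Err}}\le C\big(\log\log(1/\epsilon)\big)^{-1/(2H)}$$
*for every latent process with $\mathcal L_1\le\epsilon$ and $\mathcal E\le\Gamma$.*

Letting $\epsilon\to0$ gives a statement about the encoder alone. If $\mathcal L_1=0$ and $\mathcal E<\infty$, then at almost every $g_\star>0$ the next latent is almost surely a function of the past latents. Thus predictive closure on a band implies predictive closure, given the full history, almost everywhere.

**Rollouts substitute for coverage.** Stability gives a polynomial rate and removes all exceptional gravities.

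**Theorem 2 (Transfer to every gravity).** *Let $F$ be $\Lambda$-stable, let $\tau,\epsilon>0$ and $K\ge1$, and put*
$$\rho=\frac{(1+h\tau)^2\,\epsilon}{K^2\sigma}.$$
*There is a zero-shot forecaster that reads at most $\lceil\rho^{-1/3}\rceil$ frames and satisfies*
$$\operatorname{Err}(\tau)\le C\big(\epsilon+\rho^{1/3}\log(2+1/\rho)\big)$$
*for every latent process with $\mathcal L_K\le\epsilon$. The constant $C$ is polynomial in $d,H,\Lambda$ and depends on nothing else.*

The proof also covers rollouts whose Lipschitz constants grow like $k^r$, as in free flight, where $r=1$. With the other parameters fixed, the error at every gravity is then $O(\epsilon^{1/(4r+3)}\log(1/\epsilon))$.

**The threshold is sharp.** The next result uses the predictor that copies the last frame, which is $1$-stable. Its latents are exactly Gaussian, so the Gaussian regularizer used in SG-JEPA does not exclude them. For this statement only, we allow unbounded latents.

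**Theorem 3 (Aliased encoders).** *Let $0<p<1$ and $K\ge1$. In each case below there is a stationary process with $Z(t)\sim\mathcal N(0,1)$ whose test frames $(Z(k\tau))_{k\in\mathbb Z}$ are independent for all but a fraction $p$ of $\tau\in[1/R,R]$.*

*(a) For any $\sigma$, the copying predictor has $\mathcal L_K\le240RK^2\sigma/p$.*

*(b) For any finite set of training steps in $I$ and any $\epsilon>0$, the copying predictor has $K$-step loss at most $\epsilon$ at each of them.*

Define the minimax error $\mathcal R=\sup_F\inf_G\sup_Z\overline{\operatorname{Err}}$, where $F$ is $\Lambda$-stable and $Z$ is a latent process with $\mathcal L_K\le\epsilon$.

**Corollary 4 (Horizon–coverage law).** *Put $\varrho=\epsilon/(K^2\sigma)$. With positive constants depending only on $d,H,\Lambda,R,h$,*
$$c\min(1,\varrho)\le\mathcal R\le C\big(\epsilon+\varrho^{1/3}\log(2+1/\varrho)\big).$$
*Hence, along any sequence of triples $(\epsilon,K,\sigma)$ with $\epsilon\to0$, we have $\mathcal R\to0$ if and only if $\epsilon/(K^2\sigma)\to0$.*

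The linear coverage factor of Liu et al. [2026], which concerns the network evaluated directly at the test gravity, grows like $\sigma^{-2}$ and does not involve $K$. Here the relevant factor is $1/(K^2\sigma)$. At a fixed loss, doubling the rollout is worth quadrupling the band.

This separates the two training objectives. Suppose that $\epsilon$ is small and $\sigma\ll\epsilon\ll K^2\sigma$. A one-step loss of $\epsilon$ can be attained by an encoder that outputs white noise at most gravities. A $K$-step loss of $\epsilon$ with a stable predictor guarantees transfer throughout the test range.

**Chaos has a price.** Without stability, Theorem 1 cannot hold at every gravity, and its rate cannot be polynomial.

**Theorem 5 (Resonance).** *Let $d=3$ and $H=2$. There are a predictor and absolute constants $\Gamma,c>0$ such that the following hold for every $\sigma$, using latent processes with $\mathcal E\le\Gamma$.*

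*(a) Some process has $\mathcal L_K=0$ for all $K$, yet every forecaster has error at least $1/12$ at $g_\star=9g_0$.*

*(b) For each $0<\epsilon\le1/3$, some process has $\mathcal L_1\le\epsilon$, yet every forecaster has $\overline{\operatorname{Err}}\ge c/(R\log(1/\epsilon))$.*

The processes in Theorems 3 and 5 arise from measurable encoders of a physical world. Realize the process as $Z(t,\omega)$ with $\omega$ uniform on $[0,1]$, and drop a ball from rest at horizontal position $\omega$. Its position at time $t\ge0$ determines $(t,\omega)$, so an encoder can output $Z(t,\omega)$.

> **Takeaway.** A sufficiently small loss on any interval of gravities forces zero-shot transfer, while a small loss on a finite set does not. For stable predictors, the loss must be small compared with $K^2\sigma$.

## 4 Why Does a Narrow Band Determine the Other Gravities?

This section is an informal guide to the proofs in Appendix A.

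**Reduction to skipped frames.** Every test step has an integer multiple of the form $N\lambda$, with $N$ an integer and $\lambda\in I$. The task is therefore to forecast a training-gravity video from every $N$-th frame. The danger is that the skipped frames carry information that the retained frames never show.

**Little information can hide.** Quantize the latent finely, and let $f(n)$ be the mean information lost in a long window by keeping every $n$-th frame. Three facts constrain $f$.

- **The total information is limited.** One context nearly determines the whole window, so $f$ is at most about the information in $H$ frames.
- **Neighboring strides behave alike.** For large $n$, the random steps $n\lambda$ and $(n+1)\lambda$ have nearly the same law, so $f(n)\approx f(n+1)$. This is where an interval is needed.
- **Neighboring strides generate every stride.** Since $j=j(n+1)-jn$, the two strides together reach a complete context.

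Combining these facts gives
$$f(n)\le(1-1/H)\,f(n(n+1))+\text{small terms}.$$
Any information lost at one stride is multiplied at a larger stride. The total is bounded, so the original loss must have been small.

**Precision pays for chaos.** A context known to precision $\delta$ gives an accurate rollout for about $\log(1/\delta)$ steps. The test frames leave only $o(\log(1/\delta))$ bits of that context undetermined. A forecaster that weights the remaining candidates by their past accuracy pays a bounded error for each missing bit, so its error per step tends to zero.

**Two gravities reach a third.** In the stable case, we write a multiple of the test step as $a\lambda-b\mu$, with $\lambda,\mu\in I$. Dirichlet's approximation theorem allows integers $a,b$ of order $\sigma^{-1/2}$. A history-dependent predictor cannot change its step in mid-rollout. It can, however, extend an $H\times H$ array of frames along rows with $F_\lambda$ and then along columns with $F_\mu$. Rolling out for $\sigma^{-1/2}$ steps in blocks of length $K$ accumulates squared error of order $\epsilon/(K^2\sigma)$, which is the threshold.

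## 5 Conclusion

For passive rigid-body worlds, zero-shot transfer across gravity follows from a small prediction loss on an interval. It requires neither linear features nor a law basis, and it survives contact, history dependence and chaos. For stable predictors, the rollout horizon and the width of the training band enter the threshold through the single quantity $K^2\sigma$. The proofs apply to any parameter that acts by rescaling time, including the frame rate itself.

**Limitations.** Our forecasters may need more than $H$ frames, and we do not claim that they are efficient. The one in Theorem 1 comes from a minimax argument. The bounds concern population losses and are not numerically informative at SG-JEPA's model size. The optimal rates between Theorems 1 and 5, and within Corollary 4, remain open. Finally, mechanical similarity excludes $g\le0$ and forces with their own time scale, such as fixed-rate actuation. It holds only approximately in simulators with soft contacts.

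## Appendix A. Theory of prediction across sampling rates

Section A.1 collects two standard tools. Section A.2 proves the sampling inequality, and Section A.3 deduces Theorem 1. Section A.4 proves Theorem 2. Sections A.5 and A.6 give the lower bounds. Logarithms are natural.

### A.1 Setup: nets and aggregation

For $0<\delta\le1$, let $\mathcal N_\delta$ be a maximal subset of $B$ with pairwise distances greater than $\delta$. Every point of $B$ is within $\delta$ of it. By comparing volumes, a ball of radius $r\ge\delta$ contains at most $(3r/\delta)^d$ of its points. In particular, $|\mathcal N_\delta|\le(3/\delta)^d$.

**Lemma A.1 (Exponential weights).** *Let $\pi$ be a probability distribution on a finite set of candidates, and let each candidate $w$ specify $v_1(w),\dots,v_J(w)\in B$. There is a rule that computes $\hat y_j\in B$ from $y_1,\dots,y_{j-1}$ such that, for all $y_1,\dots,y_J\in B$ and all $w$,*
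$$\sum_{j=1}^J\|\hat y_j-y_j\|^2\le\sum_{j=1}^J\|v_j(w)-y_j\|^2+8\log\frac1{\pi(w)}.$$

*Proof.* Put $\omega_j(w)=\pi(w)\exp\big(-\frac18\sum_{i\le j}\|v_i(w)-y_i\|^2\big)$ and $\Omega_j=\sum_w\omega_j(w)$. Let $\hat y_j$ be the mean of $v_j(w)$ under the weights $\omega_{j-1}/\Omega_{j-1}$. The function $x\mapsto e^{-\|x\|^2/8}$ is concave on $\|x\|\le2$, so Jensen's inequality gives
$$\Omega_j/\Omega_{j-1}\le e^{-\|\hat y_j-y_j\|^2/8}.$$
Multiply over $j$, and use $\Omega_0=1$ and $\Omega_J\ge\omega_J(w)$. ∎

We apply the lemma to equally spaced samples of a stationary process. Translate each of the $J$ rules so that its target is at time $0$, and average them. By stationarity and convexity, the resulting single forecaster has error at most the mean of the $J$ errors.

### A.2 A sampling inequality for entropy

Let $(Q(t))_{t\in\mathbb R}$ be a jointly measurable stationary process taking at most $e^b$ values. For finite sets $U,V\subset\mathbb R$, write $\operatorname{Ent}(U)$ for the Shannon entropy of $(Q(t))_{t\in U}$, and $\operatorname{Ent}(U\mid V)$ for the conditional entropy. Both are invariant under a common translation. Entropies are always computed at fixed $\lambda$, and $\mathbb E_\lambda$ averages over $I$.

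For a window length $T$, define
$$A_t=t\mathbb Z\cap[0,T],\qquad C_\lambda=\{0,\lambda,\dots,(H-1)\lambda\},$$
$$\kappa(\lambda)=\operatorname{Ent}(\{H\lambda\}\mid C_\lambda),\qquad\bar\kappa=\mathbb E_\lambda\kappa(\lambda).$$

**Theorem A.2 (Skipped frames carry little information).** *For all integers $H,N\ge1$ there is $T_0(H,N)$ such that, for $T\ge T_0$,*
$$\mathbb E_\lambda\operatorname{Ent}(A_\lambda\mid A_{N\lambda})\le\frac{6H^2}{\sigma}\Big(\frac{b}{(\log T)^{1/H}}+T\bar\kappa\Big).$$

*Proof.* Assume $T\ge4H^2$. Put
$$\varphi(t)=\operatorname{Ent}(A_t),\qquad f(n)=\mathbb E_\lambda[\varphi(\lambda)-\varphi(n\lambda)],\qquad S=Hb+T\bar\kappa.$$
The quantity to be bounded is $f(N)$.

Reveal $A_\lambda$ from left to right. Each point after the first $H$ contributes at most $\kappa(\lambda)$, and there are at most $T$ such points. Hence, for every integer $n\ge1$,
$$\operatorname{Ent}(A_\lambda\mid C_\lambda)\le T\kappa(\lambda),\qquad\varphi(n\lambda)\le\varphi(\lambda)\le Hb+T\kappa(\lambda).\tag{1}$$
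Thus $0\le f\le S$. Also $f(n)\le f(n')$ whenever $n$ divides $n'$.

*Step 1: two neighboring strides reach a context.* Let $n+1\le\sqrt T$, and set
$$U=A_{n\lambda},\quad U'=A_{(n+1)\lambda},\quad V=A_{n(n+1)\lambda},\quad E=\{-jn\lambda:1\le j<H\}.$$
Then $V\subset U\cap U'$. For $1\le j<H$, we have $V-jn\lambda\subset U\cup E$. We also have $j(n+1)\lambda\in U'$, because $2H\sqrt T\le T$. Dropping part of the conditioning and translating by $jn\lambda$ gives
$$\operatorname{Ent}(\{j\lambda\}\mid U\cup E)\le\operatorname{Ent}(\{j\lambda\}\mid V-jn\lambda)=\operatorname{Ent}(\{j(n+1)\lambda\}\mid V)\le\operatorname{Ent}(U'\mid V).$$
Since $0\in U$, the chain rule and (1) yield
$$\operatorname{Ent}(A_\lambda\mid U)\le T\kappa(\lambda)+\operatorname{Ent}(E\mid U)+(H-1)\operatorname{Ent}(U'\mid V).\tag{2}$$

To bound the middle term, reveal the progression $U\cup E$ from right to left. By stationarity, the successive conditional entropies are nonincreasing. Each point of $E$ therefore contributes at most $\operatorname{Ent}(U)/|U|$. As $|U|\ge T/(2n)$, we get $\operatorname{Ent}(E\mid U)\le2Hn\varphi(\lambda)/T$. Averaging (2) gives
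$$f(n)\le T\bar\kappa+\frac{2HnS}{T}+(H-1)\big[f(n(n+1))-f(n+1)\big].\tag{3}$$

*Step 2: neighboring strides lose nearly the same information.* On $(0,n(1+\sigma)]$, the density of $(n+1)\lambda$ is at most that of $n\lambda$. The event $(n+1)\lambda>n(1+\sigma)$ has probability at most $2/(n\sigma)$. Using (1) on that event,
$$\mathbb E_\lambda\varphi((n+1)\lambda)\le\mathbb E_\lambda\varphi(n\lambda)+\frac{2Hb}{n\sigma}+T\bar\kappa.$$
So $f(n+1)\ge f(n)-2S/(n\sigma)-T\bar\kappa$. Substitute this in (3), move $(H-1)f(n)$ to the left, and divide by $H$:
$$f(n)\le\Big(1-\frac1H\Big)f(n(n+1))+T\bar\kappa+\frac{2S}{\sqrt T}+\frac{2S}{n\sigma}.\tag{4}$$

*Step 3: iteration.* Put $n_0=N\lceil\log T\rceil$, $n_{i+1}=n_i(n_i+1)$ and $m=\lceil\log\log T\rceil$. Then $n_i+1\le(n_0+1)^{2^i}$ and $2^m\le2(\log T)^{\log2}$. Since $\log2<1$, we have $n_m+1\le\sqrt T$ once $T$ is large in terms of $N$. Apply (4) to $n_0,\dots,n_{m-1}$ and sum the geometric series:
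$$f(N)\le f(n_0)\le e^{-m/H}S+H\Big(T\bar\kappa+\frac{2S}{\sqrt T}+\frac{2S}{\sigma\log T}\Big)\le HT\bar\kappa+\frac{5HS}{\sigma(\log T)^{1/H}}.$$
Substituting $S=Hb+T\bar\kappa$ proves the claim. ∎

### A.3 Proof of Theorem 1

Constants may depend on $d,H,\sigma,R,h,\Gamma$ and on an integer $N$. Step 5 uses finitely many values of $N$, determined by $\sigma,R,h$. We may assume that $\epsilon$ is small, since otherwise the zero forecaster suffices after enlarging $C$. Put
$$\delta=\sqrt\epsilon,\qquad\beta=\log(1/\delta),\qquad\eta=(\log\beta)^{-1/(2H)}.$$
Call a latent process *admissible* if $\mathcal L_1\le\epsilon$ and $\mathcal E\le\Gamma$. Fix one, and let $Q(t)$ be the nearest point of $\mathcal N_\delta$ to $Z(t)$, with a fixed rule for ties.

*Step 1: each new frame carries bounded entropy.* Write $Z_k=Z(k\lambda)$, $Q_k=Q(k\lambda)$ and $Y_k=(Z_{k-H},\dots,Z_{k-1})$. Define
$$\alpha_k=2+\ell_\lambda(Y_k)+\|F_\lambda(Y_k)-Z_k\|/\delta.$$
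For $r\ge\delta$, the triangle inequality gives
$$\|x-Y_k\|\le r\quad\Longrightarrow\quad\|F_\lambda(x)-Z_k\|\le(\alpha_k-2)r.\tag{5}$$
Since $2+\ell+y\le(1+\ell)(2+y)$ for $\ell,y\ge0$, stationarity and Jensen's inequality give
$$\mathbb E\log\alpha_k\le\Gamma+\log3\le\Gamma+2.\tag{6}$$

Let $\nu=\lceil\log\alpha_H\rceil\ge1$. By (5), $Q_H$ lies within $e^\nu\delta$ of $F_\lambda(Q_0,\dots,Q_{H-1})$. Given this context and $\nu$, it therefore has at most $(3e^\nu)^d$ possible values. Comparison with the distribution $(2^{-i})_{i\ge1}$ shows that $\nu$ has entropy at most $\mathbb E[\nu\mid\lambda]\log2$. Hence
$$\bar\kappa\le\mathbb E\big[\nu\log2+d(\nu+\log3)\big]\le3d(\Gamma+3).$$

*Step 2: sparse frames nearly determine a context.* Apply Theorem A.2 with $b=d\log(3/\delta)$ and $T=\sqrt\beta$. It gives
$$\mathbb E_\lambda\operatorname{Ent}(A_\lambda\mid A_{N\lambda})\le C\eta^2\beta.$$
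Let $s\lambda$ be the largest point of $A_{N\lambda}$. The integer $s$ is a multiple of $N$, and $s\ge H$ for small $\epsilon$. Put
$$W=(Q_{s-H+1},\dots,Q_s),\qquad D=(Q(t))_{t\in A_{N\lambda}}.$$
The frames in $W$ are indexed by points of $A_\lambda$. Let $\pi_{\lambda,D}$ be the conditional law of $W$ given $(\lambda,D)$. Then
$$\mathbb E\log\frac1{\pi_{\lambda,D}(W)}\le C\eta^2\beta.\tag{7}$$

*Step 3: forecasting when the law is known.* Let $J=\lceil\eta\beta\rceil$. Induction with (5), using $\alpha_i\ge2$, gives
$$\|F^k_\lambda(W)-Z_{s+k}\|\le\delta\prod_{i=1}^k\alpha_{s+i}.$$
Given $\lambda$, the index $s$ is deterministic, so (6) applies to each factor. By Markov's inequality, the product up to $k=JN$ exceeds $\delta^{-1/2}$ with probability at most $2JN(\Gamma+2)/\beta\le C\eta$. Distances in $B$ are at most $2$, so
$$\mathbb E\|F^{jN}_\lambda(W)-Q_{s+jN}\|^2\le4\delta+C\eta\le C'\eta,\qquad1\le j\le J.$$

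Apply Lemma A.1 with candidates $w\in\mathcal N_\delta^H$, predictions $v_j(w)=F^{jN}_\lambda(w)$, prior $\pi_{\lambda,D}$ and targets $y_j=Q_{s+jN}$. Compare with $w=W$ and use (7). The mean error over the $J$ targets is at most
$$C'\eta+8C\eta^2\beta/J\le C''\eta.$$
Replacing the target $Q$ by $Z$ adds at most $4\delta$.

Put $n=\lceil T\rceil+J$, so that $n\le C\beta$. Translating and averaging as in Section A.1 gives a measurable family of maps $G_\lambda:\mathcal N_\delta^n\to B$ with
$$e(G,Z):=\mathbb E\,\big\|Z(0)-G_\lambda\big(Q(-N\lambda),\dots,Q(-nN\lambda)\big)\big\|^2\le C\eta.\tag{8}$$
Neither $n$ nor $C$ depends on the admissible process.

*Step 4: one forecaster for all laws.* We use the following form of Fan's [1953] theorem. Let $\mathcal G$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal A$ be a nonempty convex set. If $e:\mathcal G\times\mathcal A\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal G}\sup_{\mathcal A}e=\sup_{\mathcal A}\min_{\mathcal G}e$.

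Take $\mathcal G$ to be the set of all measurable families $G_\lambda:\mathcal N_\delta^n\to B$. It is a bounded, closed, convex subset of $L^2(I;\mathbb R^{d|\mathcal N_\delta|^n})$, and so is weakly compact. The error in (8) is convex and norm-continuous in $G$, and hence weakly lower semicontinuous.

Take $\mathcal A$ to be the set of laws of admissible processes. If it is empty, there is nothing to prove. The quantities $\mathcal L_1$, $\mathcal E$ and $e$ are affine under mixtures, and mixtures of latent processes are latent processes. Thus $\mathcal A$ is convex and the theorem applies.

A single $G$ therefore satisfies (8) for every admissible process. It is zero-shot, because $\mathcal A$ is defined by $F$ and the numerical parameters alone.

*Step 5: covering the test range.* The open intervals $(N/M)(1,1+\sigma)$, with integers $N\ge1$ and $M\ge h$, cover $(0,\infty)$. Choose finitely many that cover $[1/R,R]$. For $\tau$ in one of them, put $\lambda=M\tau/N\in I$. The frames used in (8) are then the quantizations of $Z(-kM\tau)$, $1\le k\le n$, which are test frames at least $h$ steps old.

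Changing variables from $\tau$ to $\lambda$ and summing over the chosen intervals gives $\overline{\operatorname{Err}}\le C\eta$. Finally, $\log\beta\ge\frac12\log\log(1/\epsilon)$ for small $\epsilon$. ∎

### A.4 Composing two gravities: proof of Theorem 2

Let $e_k=\big(\mathbb E\|F^k_\lambda(X_\lambda)-Z(k\lambda)\|^2\big)^{1/2}$ for $k\ge1$, and let $e_k=0$ for $k\le0$.

**Lemma A.3 (Rolling out past the training horizon).** *If $F$ is $\Lambda$-stable and $\mathcal L_K\le\epsilon$, then $e_k\le4\Lambda H(k/K)\sqrt\epsilon$ for every $k>K$.*

*Proof.* After $a$ steps, compare continuing the rollout with restarting it from the true context. Stability and stationarity give
$$e_k\le\Lambda\sum_{i=0}^{H-1}e_{a-i}+e_{k-a}.$$
Average over $a=1,\dots,K$, and use $\frac1K\sum_{j\le K}e_j\le\sqrt\epsilon$. With $c=2\Lambda H\sqrt\epsilon$, this gives
$$e_k\le c+\frac1K\sum_{\substack{1\le a\le K\\k-a>K}}e_{k-a}.$$
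By induction on $k>K$, the right side is at most $c+\frac{2c}{K^2}\sum_{a=1}^K(k-a)\le2ck/K$. ∎

**Lemma A.4 (Reaching the test step).** *There are integers $M\ge1$ and $1\le b\le a\le11(1+h\tau)/\sqrt\sigma$, and random steps $\lambda,\mu\in I$, such that*
$$Mh\tau=a\lambda-b\mu.$$
*The densities of $\lambda$ and $\mu$ are at most $4/\sigma$ and $2/\sigma$, respectively.*

*Proof.* Let $c_0=1+\sigma/2$. By Dirichlet's theorem, there are integers $1\le M\le\sigma^{-1/2}$ and $N\ge0$ with $|Mh\tau/c_0-N|\le\sqrt\sigma$. Write $Mh\tau=Nc_0+\Delta$, so that $|\Delta|\le2\sqrt\sigma$. Put
$$b=N+\lceil8/\sqrt\sigma\rceil,\qquad a=N+b.$$
Then $b\le a\le2b$. The bound on $a$ follows from $N\le h\tau/\sqrt\sigma+1$.

Draw $y$ uniformly from $[-\sigma/4,\sigma/4]$, and set
$$\mu=c_0+y,\qquad\lambda=c_0+(\Delta+by)/a.$$
The required identity holds, and $|\lambda-c_0|\le\sigma/4+\sigma/4$. The step $\lambda$ is uniform on an interval of length at least $\sigma/4$, and $\mu$ is uniform on one of length $\sigma/2$. ∎

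*Proof of Theorem 2.* If $\rho\ge1$, use the zero forecaster. Otherwise take $M,a,b,\lambda,\mu$ from Lemma A.4, independently of $Z$. Fix an integer $J\ge1$ and put
$$m=K+Ja,\qquad Z_{i,j}=Z(i\lambda+j\mu).$$
The targets are the test frames $y_k=Z(kMh\tau)=Z_{ka,-kb}$, for $1\le k\le J$.

A *seed* is an $H\times H$ array $w$ with entries in $B$, indexed by $-m-H<i\le-m$ and $-2m-H<j\le-2m$. Define $v_k(w)$ in two stages.

1. For each of the $H$ values of $j$, apply $F_\lambda^{m+ka}$ to the row $(w_{i,j})_i$. This estimates $Z_{ka,j}$.
2. Apply $F_\mu^{2m-kb}$ to these $H$ estimates. This estimates $Z_{ka,-kb}$.

Both rollout lengths lie in $(K,2m]$, and $v_k$ is $\Lambda^2$-Lipschitz in the maximum norm on seeds.

Consider the true seed $w^\star=(Z_{i,j})$. By stationarity and the density bounds, each first-stage estimate has root-mean-square error at most $2e_{m+ka}$. The second stage, applied to the true column, has root-mean-square error at most $\sqrt2\,e_{2m-kb}$. Stability and Lemma A.3 give
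$$\big(\mathbb E\|v_k(w^\star)-y_k\|^2\big)^{1/2}\le2\Lambda\sqrt H\,e_{m+ka}+\sqrt2\,e_{2m-kb}\le28\Lambda^2H^{3/2}\frac mK\sqrt\epsilon.$$

Take as candidates all seeds with entries in $\mathcal N_\delta$, where $\delta=1/(\Lambda^2J)$. There are at most $(3\Lambda^2J)^{dH^2}$ of them, and rounding $w^\star$ changes each $v_k$ by at most $1/J$. Apply Lemma A.1 with the uniform prior. Average the resulting rules over $k$, as in Section A.1, and over $(\lambda,\mu)$. This gives a deterministic zero-shot forecaster that reads fewer than $J$ frames. With an absolute constant $C_0$, it satisfies
$$\operatorname{Err}(\tau)\le C_0\Big[\Lambda^4H^3\Big(1+\frac{J^2a^2}{K^2}\Big)\epsilon+\frac{dH^2\log(3\Lambda J)}{J}\Big].\tag{9}$$
Since $a^2\epsilon/K^2\le121\rho$, the choice $J=\lceil\rho^{-1/3}\rceil$ proves the theorem. ∎

Only rollouts of length at most $2m$ were used. If $F^k_\lambda$ is $\Lambda_0k^r$-Lipschitz with $\Lambda_0\ge1$ and $r\ge0$, then (9) holds with $\Lambda=\Lambda_0(2m)^r$. Taking $J=\lceil\epsilon^{-1/(4r+3)}\rceil$ gives the rate stated after Theorem 2.

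### A.5 Aliased encoders: proofs of Theorem 3 and Corollary 4

Let $\psi(x)=(1-2|x|)_+$, and let $\phi(x)=3\int\psi(y)\psi(y+x)\,dy$ be its normalized autocorrelation. The function $\phi$ is continuous, even and positive definite, and it vanishes for $|x|\ge1$. It satisfies $0\le\phi\le\phi(0)=1$ and
$$1-\phi(x)=\tfrac32\|\psi(\cdot+x)-\psi\|_2^2\le6x^2.$$

Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Given an integer $q\ge1$ and $0<\theta\le1$, put
$$A=\sqrt{\frac{p}{4R\theta}},\qquad w=A\theta\le\frac14,\qquad c(t)=\phi(t/A)\,\phi(\langle qt\rangle/w).$$
The second factor equals $\sum_{n\in\mathbb Z}\phi((qt-n)/w)$, which has nonnegative Fourier coefficients. Thus $c$ is continuous and positive definite, with $c(0)=1$. Let $Z$ be a measurable centered Gaussian process with covariance $c$.

*Training loss.* Suppose that $\lambda\le2$ and $\langle q\lambda\rangle\le\theta$. For $k\le K$,
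$$\mathbb E|Z(k\lambda)-Z(0)|^2=2(1-c(k\lambda))\le\frac{48K^2}{A^2}+\frac{12K^2\theta^2}{w^2}=\frac{240RK^2\theta}{p}.\tag{10}$$

*Test frames.* The frames at step $\tau$ are independent unless $c(j\tau)\ne0$ for some integer $j\ge1$. This requires $j<RA$ and $\langle qj\tau\rangle<w$. For fixed $j$, the latter condition defines a set of density $2w$ and period at most $1$. It therefore has probability at most $4w$ when $\tau$ is uniform on $[1/R,R]$. A union bound gives total probability at most $4RAw=p$.

For part (a), take $q=1$ and $\theta=\sigma$. For part (b), choose $\theta$ so that (10) is at most $\epsilon$. Dirichlet's simultaneous approximation theorem then gives a $q$ with $\langle q\lambda\rangle\le\theta$ at every step in the finite set. This proves Theorem 3. ∎

The upper bound in Corollary 4 follows by averaging Theorem 2 over $\tau$. For the lower bound, take part (a) with $p=1/2$. Replace $Z$ by $\alpha\tanh Z$, placed in the first coordinate of $B$, where $\alpha^2=\min(1,\varrho/(480R))$. Since $\tanh$ is $1$-Lipschitz, the copying predictor has $\mathcal L_K\le\epsilon$. At half of the test steps or more, the frames are independent, so every forecaster has error at least $\alpha^2\operatorname{Var}(\tanh Z(0))$ there. ∎

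### A.6 Resonance: proof of Theorem 5

*The process.* Let $(s_j)_{j\in\mathbb Z}$ be independent uniform signs, and let $\theta$ be an independent uniform point of $[0,3)$. For $m\in\{1,2,\dots,\infty\}$, put
$$x_j=\sum_{0\le k<m}3^{-k-1}s_{j+k}.$$
Write $t+\theta=3j+u$, with block index $j\in\mathbb Z$ and phase $u\in[0,3)$. Define
$$Z(t)=\tfrac12\big(u/3,\ s_j,\ x_j\mathbf 1\{u\ge1\}\big).$$
This is a latent process. It displays upcoming signs except when the phase is below $1$.

Let $\varsigma(x)$ be $6x$ clipped to $[-1,1]$, and let $\Psi(x)=3x-\varsigma(x)$. Since $s_jx_j\ge1/6$, we have $\varsigma(x_j)=s_j$ and $|\Psi(x_j)-x_{j+1}|\le3^{-m}$.

*The predictor.* Given an older frame $z$ and a newer frame $z'$, define $F_\lambda(z,z')$ as follows.

1. Read $u=6z_1'\bmod3$, and put $u'=(u+\lambda)\bmod3$.
2. Put $x=2z'_3$ if $u\ge1$, and $x=\Psi(2z_3)$ otherwise.
3. If $u+\lambda\ge3$, replace $x$ by $\Psi(x)$.
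4. Output the projection onto $B$ of $\frac12(u'/3,\ \varsigma(x),\ x\mathbf 1\{u'\ge1\})$.

On a true context with $u<1$, the older frame lies in the previous block and has phase $u-\lambda+3\ge1$. It therefore displays $x_{j-1}$. In all cases $\Psi$ is applied at most once, so the final $x$ is within $3^{-m}$ of its true value in the target block. Hence $\mathcal L_1\le10\cdot9^{-m}$. For $m=\infty$, all rollouts are exact.

The predictor is Lipschitz, with an absolute constant, on each slab where $u$ avoids $\{0,1,-\lambda,1-\lambda\}$ modulo $3$. Its values are bounded, so $\ell_\lambda$ is at most an absolute constant divided by the distance from $u$ to that set. The phase is uniform, so $\mathcal E$ is bounded by an absolute constant.

*Part (a).* Take $m=\infty$ and $\tau=3$. With probability $1/3$ we have $\theta<1$, and then every test frame has third coordinate zero. On this event, the past reveals only $\theta$ and signs of negative index. The coordinate $s_0/2$ of $Z(0)$ has conditional variance $1/4$, so $\operatorname{Err}(3)\ge1/12$.

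*Part (b).* Take $m=\lceil\log_9(10/\epsilon)\rceil$, so that $\mathcal L_1\le\epsilon$. Let $3\le\tau\le3+1/(2m)$, and consider the event $\theta\in[1/2,1)$, which has probability $1/6$.

For $1\le k\le m$, the frame $Z(-k\tau)$ lies in block $-k$ and has phase $\theta-k(\tau-3)\in[0,1)$. It displays no upcoming signs. For $k>m$, the frame lies in a block of index at most $-m-1$, so it involves only signs of negative index.

On this event $s_0$ is again independent of the past, and $\operatorname{Err}(\tau)\ge1/24$. Averaging over the test range gives
$$\overline{\operatorname{Err}}\ge\frac1{48mR}\ge\frac{c}{R\log(1/\epsilon)}.\qquad∎$$
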